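\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,parskip,fullpage}

\newcommand{\Vh}{\widehat V}
\newcommand{\Vp}{\widehat V_\perp}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\proj}{{\bm\Pi}_+}
\newcommand{\nf}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\square$\par}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of the residual bound for approximate projection to the semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goulart, Nakatsukasa and Rontsis showed that the error in a projection to the positive semidefinite cone, formed from approximate eigenpairs, can be bounded without reference to a spectral gap. Their proof constructs an auxiliary matrix and applies the nonexpansiveness theorem for convex projections. This note proves the same bound with neither, by expanding one squared norm in two ways and comparing diagonal entries. The computation also identifies the case of equality and gives a stronger form of their second accuracy bound, which previously needed a separate proof.
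\end{abstract}

\begin{keyword}
positive semidefinite cone \sep projection \sep residual bound \sep Frobenius norm
\MSC[2020] 65F15 \sep 15A45 \sep 15B48 \sep 90C22
\end{keyword}
\end{frontmatter}

\section{Introduction}
Many algorithms replace a symmetric matrix by the nearest positive semidefinite one. Examples are found in the repair of correlation matrices~\cite{Higham2002} and in splitting methods for semidefinite programming~\cite{RGN,Souto}, which take such a step at every iteration. If $A=V_+\Lambda_+V_+^T+V_-\Lambda_-V_-^T$ is an eigenvalue decomposition with $\Lambda_+\succ0$ and $\Lambda_-\preceq0$, the nearest matrix in the Frobenius norm is~\cite{Higham1988}
\begin{equation}\label{eq:def}
\proj(A):=V_+\Lambda_+V_+^T .
\end{equation}

An iterative eigensolver supplies only approximations $\Vh,\Lh$ to $V_+,\Lambda_+$, with a residual $R=A\Vh-\Vh\Lh$. Estimating the error of $\Vh\Lh\Vh^T$ through the $\sin\theta$ theorem~\cite{DK} means dividing by a spectral gap, which may be arbitrarily small. Goulart, Nakatsukasa and Rontsis~\cite[Theorem~2.1]{GNR} proved that no such division is needed: for any orthonormal $\Vh$ and any $\Lh\succeq0$,
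\begin{equation}\label{eq:intro}
\nf{\Vh\Lh\Vh^T-\proj(A)}^2\le\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{\proj(\Vp^TA\Vp)}^2 .
\end{equation}
In particular, the error is at most $\sqrt2\nf{R}$ when $\Vp^TA\Vp\preceq0$. This result controls the projection errors in the approximate ADMM method of~\cite{RGN}.

The proof in~\cite{GNR} is a perturbation argument. It constructs a matrix $B$ near $A$ whose exact projection is $\Vh\Lh\Vh^T$, and then invokes the theorem that projection onto a closed convex set is nonexpansive~\cite[Proposition~4.16]{BC}. We know of no other proof of~\eqref{eq:intro} in the literature. Nonexpansiveness also underlies the later Frobenius norm bounds of Jones and Anderson~\cite{JA} for randomized projections.

Our aim is to prove~\eqref{eq:intro} directly from the definition~\eqref{eq:def}, with no auxiliary matrix and no result beyond the spectral theorem. We do so in Section~\ref{sec:main}. In Section~\ref{sec:alt} we deduce in a few lines that the right side of~\eqref{eq:intro} also bounds the square of
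\begin{equation}\label{eq:alt}
\nf{A(V_+V_+^T-\Vh\Vh^T)} ,
\end{equation}
which improves~\cite[Theorem~3.1]{GNR}.

The idea is to measure the distance from $\Vh\Lh\Vh^T$ to $A$, instead of to $\proj(A)$. The square of this distance exceeds the left side of~\eqref{eq:intro} by at least the sum of the squared negative eigenvalues of $A$. It exceeds the right side by exactly the corresponding sum for $\Vp^TA\Vp$, which is no larger. Computed and exact eigenvectors are never compared, so no gap can enter.

The ingredients are classical, and our contribution is the observation that they suffice. Step~\eqref{eq:one} below is the Pythagorean inequality that accompanies Moreau's decomposition~\cite{Moreau}. Block expansions like~\eqref{eq:two} appear in~\cite{GNR} and, for related problems, in~\cite{Ding,JA}. Step~\eqref{eq:three} is a weak form of Cauchy interlacing~\cite[Theorem~10.1.1]{Parlett}. Bounding a squared error by the difference between an objective value and a lower bound for the optimum is familiar from duality gap estimates and the hypercircle method~\cite{PS}. These citations are for credit only, as each step is verified below.

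\emph{Notation}. We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. Everything holds for complex Hermitian matrices if $^T$ is read as the conjugate transpose. The symbols $\succ$ and $\succeq$ refer to the semidefinite order, and $\nf{M}^2=\tr(M^TM)$. A matrix $V$ is orthonormal if $V^TV=I$, and $V_\perp$ then completes it to a square orthonormal matrix $[V\;V_\perp]$. Multiplication by the latter preserves $\nf{\cdot}$. Empty matrices have norm zero.

\section{Main bound for the projection error}\label{sec:main}
It may help to look first at the Rayleigh--Ritz case $\Lh=\Vh^TA\Vh\succeq0$, with $D:=\Vp^TA\Vp\preceq0$. The squared distance from $\Vh\Lh\Vh^T$ to $A$ is then $2\nf{R}^2+\nf{D}^2$. No positive semidefinite matrix achieves less than $\nf{D}^2$, because the best it can do against the block $D$ is to put zero there. Thus $\Vh\Lh\Vh^T$ is within $2\nf{R}^2$ of the optimal value, and expanding a square turns this into an error bound. The general case takes no more work.

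\begin{theorem}[Goulart, Nakatsukasa and Rontsis]\label{thm:main}
Let $A\in\mathbb S^n$, let $\Vh$ be an orthonormal $n\times k$ matrix, and let $\Lh\in\mathbb S^k$ satisfy $\Lh\succeq0$. Put $R=A\Vh-\Vh\Lh$, $D=\Vp^TA\Vp$ and $D_+=\proj(D)$. Then
\begin{equation}\label{eq:main}
\nf{\Vh\Lh\Vh^T-\proj(A)}^2\le\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{D_+}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $X=\Vh\Lh\Vh^T$ and $A=P-N$ with $P=\proj(A)$, so that $X,P,N\succeq0$ and $NP=0$. Since $\tr(NX)=\nf{N^{1/2}X^{1/2}}^2\ge0$,
\begin{equation}\label{eq:one}
\nf{A-X}^2=\nf{P-X}^2+\nf{N}^2+2\tr(NX)\ge\nf{P-X}^2+\nf{N}^2 .
\end{equation}
On the other hand $(A-X)[\Vh\;\,\Vp]=[R\;\,A\Vp]$, so
\begin{equation}\label{eq:two}
\nf{A-X}^2=\nf{R}^2+\nf{A\Vp}^2=\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{D}^2 .
\end{equation}
No term of~\eqref{eq:main} depends on the choice of $\Vp$, so we choose its columns $w_i$ to make $D$ diagonal. As $P\succeq0$, the diagonal entries satisfy $d_i=w_i^TAw_i\ge-w_i^TNw_i$, and therefore
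\begin{equation}\label{eq:three}
\nf{D}^2-\nf{D_+}^2=\sum_{d_i<0}d_i^2\le\sum_i(w_i^TNw_i)^2\le\nf{N\Vp}^2\le\nf{N}^2 .
\end{equation}
Subtracting $\nf{N}^2$ from~\eqref{eq:one} and~\eqref{eq:two} and using~\eqref{eq:three} gives~\eqref{eq:main}.
\end{proof}

The usual forms of the bound follow, with no need to assume $\Lh=\Vh^TA\Vh$.

\begin{corollary}\label{cor:res}
In the setting of Theorem~\ref{thm:main},
\[
\nf{\Vh\Lh\Vh^T-\proj(A)}^2\le2\nf{R}^2+\nf{D_+}^2 .
\]
If $D\preceq0$, then $\nf{\Vh\Lh\Vh^T-\proj(A)}\le\sqrt2\nf{R}$.
\end{corollary}
\begin{proof}
We have $\nf{\Vp^TA\Vh}=\nf{\Vp^TR}\le\nf{R}$, and $D\preceq0$ means $D_+=0$.
\end{proof}

Let us compare the two proofs of Theorem~\ref{thm:main}. Step~\eqref{eq:one} is the one-line verification that~\eqref{eq:def} is the point of the cone nearest to $A$, a fact that the proof in~\cite{GNR} also needs before it can apply nonexpansiveness. Step~\eqref{eq:two} corresponds to the block calculation there. The rest of that proof consists of constructing $B$, identifying $\proj(B)$ and applying the nonexpansiveness theorem. All three are replaced by~\eqref{eq:three}, which rests on the nonnegativity of the diagonal of a positive semidefinite matrix. Some form of this step is unavoidable: for $\Lh=0$ we have equality in~\eqref{eq:one}, and the theorem says precisely that $\nf{D}^2-\nf{D_+}^2\le\nf{N}^2$.

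The proof also shows when the bound is attained. We keep its notation $X,P,N$ from now on.

\begin{corollary}\label{cor:slack}
In the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:slack}
\nf{P-X}^2+\nf{N\Vh}^2\le\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{D_+}^2 .
\end{equation}
Equality holds in~\eqref{eq:main} if and only if $N\Vh=0$.
\end{corollary}
\begin{proof}
For~\eqref{eq:slack}, replace the last step of~\eqref{eq:three} by the identity $\nf{N\Vp}^2=\nf{N}^2-\nf{N\Vh}^2$. Hence equality in~\eqref{eq:main} forces $N\Vh=0$.

Conversely, let $N\Vh=0$. Then $NX=0$, so~\eqref{eq:one} is an equality. Every eigenvector of $A$ with eigenvalue $\lambda<0$ lies in the range of $N$, so it has the form $\Vp y$, and then $Dy=\lambda y$. Thus the negative eigenvalues of $A$, with their multiplicities, occur among the $d_i$. This gives $\sum_{d_i<0}d_i^2\ge\nf{N}^2$, so equality holds throughout~\eqref{eq:three}.
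\end{proof}

Adding a parameter to~\cite[Example~2.1]{GNR} shows that the constant $\sqrt2$ in Corollary~\ref{cor:res} is optimal, and that the condition on $D$ is needed.

\begin{example}
Take
\[
A=\begin{bmatrix}1&\epsilon\\ \epsilon&d\end{bmatrix},\qquad
\Vh=\begin{bmatrix}1\\0\end{bmatrix},\qquad \Lh=[1],\qquad \epsilon>0,
\]
so that $\nf{R}=\epsilon$ and $D=[d]$. If $d=0$, then $\nf{N}=(\sqrt{1+4\epsilon^2}-1)/2\le\epsilon^2$, and
\[
\nf{P-X}\ge\nf{A-X}-\nf{N}\ge(\sqrt2-\epsilon)\nf{R}.
\]
Letting $\epsilon\to0$ rules out any constant below $\sqrt2$.

If $d=\epsilon=1$, then $P=A$ has rank one and $\nf{P-X}=\sqrt3\nf{R}$. So the hypothesis $D\preceq0$, which is that of~\cite[Corollary~2.2]{GNR}, cannot be replaced by the informal condition in the introduction of~\cite{GNR} that $\Lh$ and $\Lambda_+$ have equal size.
\end{example}

\subsection{When $A$ has few negative eigenvalues}
Here it is cheaper to approximate the negative eigenpairs and subtract their contribution from $A$. As in~\cite[\S2.1]{GNR}, a change of sign gives the corresponding bound.

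\begin{corollary}
Let $A,\Vh,\Lh,R,D$ be as in Theorem~\ref{thm:main}, except that $\Lh\preceq0$. Then
\[
\nf{(A-\Vh\Lh\Vh^T)-\proj(A)}^2\le\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{\proj(-D)}^2 .
\]
\end{corollary}
\begin{proof}
The matrix on the left is $\Vh(-\Lh)\Vh^T-\proj(-A)$. Apply Theorem~\ref{thm:main} to $-A$, $\Vh$ and $-\Lh$.
\end{proof}

\section{Estimating $\nf{A(V_+V_+^T-\Vh\Vh^T)}$}\label{sec:alt}
For $\Lh=\Vh^TA\Vh$, it is shown in~\cite[Theorem~3.1]{GNR} that the square of~\eqref{eq:alt} is at most
\[
2\nf{R}^2+2\nf{R}\nf{D_+}+\nf{D_+}^2 .
\]
That proof is independent of the one for~\eqref{eq:main}, and estimates the angle between $\Vh$ and each eigenvector of $A$. Inequality~\eqref{eq:slack} makes a second argument unnecessary, and it removes both the cross term and the Rayleigh--Ritz assumption.

\begin{theorem}
In the setting of Theorem~\ref{thm:main},
\[
\nf{A(V_+V_+^T-\Vh\Vh^T)}^2\le\nf{R}^2+\nf{\Vp^TA\Vh}^2+\nf{D_+}^2\le2\nf{R}^2+\nf{D_+}^2 .
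\]
\end{theorem}
\begin{proof}
Since $AV_+V_+^T=P$, $P-A=N$ and $X\Vp=0$,
\[
A(V_+V_+^T-\Vh\Vh^T)\,[\Vh\;\;\Vp]=[N\Vh\;\;\,(P-X)\Vp].
\]
The squared norm of this matrix is at most $\nf{N\Vh}^2+\nf{P-X}^2$, so~\eqref{eq:slack} gives the first inequality. The second follows from $\Vp^TA\Vh=\Vp^TR$.
\end{proof}

\end{document}
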